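# How smooth is jackknife model averaging?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smoothly the jackknife model averaging (JMA) estimator depends on the data. The setting is a fixed list of least-squares regressions and a random sample with bounded fourth moments, a well-conditioned design and arbitrary heteroskedasticity. At each fixed distribution the JMA coefficients converge to those of the best population average at the rate $n^{-1/2}$. The uniform rate depends on how the models overlap. If no model is obtained from another by adding a single regressor, this rate is exactly one of $n^{-1/2}$, $n^{-1/3}$ and $n^{-1/4}$, a combinatorial rule determines which, and no estimator of the best average has a faster rate. For the remaining lists the rate is never slower than $n^{-1/4}$. If the weights are confined to a fixed grid and no model contains all the others, uniform consistency fails altogether.

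## 1. Introduction

Two arguments are usually made for averaging models instead of selecting one. The first is that an average can have lower risk. The second is that it is more stable, since a small change in the data moves the weights a little, whereas it can replace a selected model entirely. Hansen and Racine (2012) make both arguments for jackknife model averaging, which chooses the weights by cross-validation, as in the stacking method of Wolpert (1992) and Breiman (1996). They prove an optimality theorem for the risk, and they remark that JMA is a smoother function of the data than jackknife selection.

The first argument now has an extensive theory. For non-nested models see Wan et al. (2010), Peng (2026) and Cui and Yang (2026). The second appears not to have been quantified, and the available results on the estimated coefficients suggest that there is little to quantify. Liu (2015) obtains root-$n$ limit distributions under local misspecification, and Zhang and Liu (2019) do so for nested lists containing a correct model. Under global misspecification, Yu et al. (2024) show that the weights are consistent when the risk has a well-separated minimum, and Qu et al. (2025) note the root-$n$ rate when the minimum is unique with positive curvature. Conditions of this kind do not hold uniformly when candidate models can have nearly the same fit.

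In this paper we drop such conditions. Up to a term of order $n^{-1/2}$, the JMA estimator is a fixed function of the sample second moments. We compute the Hölder exponent of this function for three types of model list. The types exhaust all lists in which no model is obtained from another by adding a single regressor, and they include many other lists. Hansen and Racine illustrate their conditions with nested models, all single-regressor models and all pairs of regressors. These three examples turn out to have three different exponents, as Table 1 shows.

**Table 1.** Smoothness and uniform convergence rate of JMA for a fixed number of regressors.

| List of models | Hölder exponent | Uniform rate |
|---|---|---|
| Nested models, or any two models | $1$ | $n^{-1/2}$ |
| Intercept and one of $q\ge3$ regressors | $2/3$ | $n^{-1/3}$ |
| Intercept and $k$ of $q$ regressors, $2\le k\le q-2$ | $1/2$ | $n^{-1/4}$ |

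The rates are worst cases over distributions with bounded fourth moments and a well-conditioned design. They are minimax for the best population average, and they reflect sampling variation which no recentering can remove. They cannot be seen in pointwise asymptotics, because the rate at each fixed distribution is $n^{-1/2}$.

A square-root bound for projection onto a moving convex set is classical (Daniel, 1974), and a bound of that form is used by Bühlmann and Meinshausen (2016) for maximin aggregation. The closest earlier work in spirit is Guo (2020), who shows that estimated maximin weights are unstable when the underlying coefficient vectors nearly coincide. In those problems the vectors being averaged are unrelated. Here they are projections of one response, which ties them together. Our contribution is to determine when this structure improves the square-root bound, and by how much. The passage from a modulus of continuity to a minimax rate is standard (Donoho and Liu, 1991), and our emphasis on uniformity follows Leeb and Pötscher (2005).

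The analysis has two main limitations. The number of regressors is fixed, and for lists outside the three types we prove only an upper bound.

Section 2 defines the estimator and its target, and Section 3 classifies model lists. Section 4 gives the smoothness theorem and Section 5 the convergence rates. Section 6 treats grid weights, Section 7 derives a cube-root limit distribution, and Section 8 concludes. All proofs are in the Appendix.

## 2. The averaging estimator and its target

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent draws from a distribution $\mathbb P$, with $x_i\in\mathbb R^p$ and $p$ fixed. Set $Q=\mathbb E(x_ix_i')$, $g=\mathbb E(x_iy_i)$ and $\theta=(Q,g)$, and let $\hat\theta$ be the sample analog. For $B<\infty$, let $\mathcal P(B)$ be the class of distributions satisfying

$$\lambda_{\min}(Q)\ge 1/B,\tag{A.1}$$

$$\mathbb E\|x_i\|^4\le B^2,\qquad \mathbb Ey_i^4\le B^2.\tag{A.2}$$

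The conditional mean and variance are otherwise unrestricted. These conditions place $\theta$ in the convex compact set
$$\Theta(B)=\{(Q,g):B^{-1}I\le Q\le BI,\ \|g\|\le B\}.$$

A *list* consists of distinct subsets $S_1,\dots,S_M$ of $\{1,\dots,p\}$, called models, such that every regressor is used at least once. The projection coefficient $\beta^m(\theta)\in\mathbb R^p$ equals $Q_{S_mS_m}^{-1}g_{S_m}$ on $S_m$ and zero elsewhere. The least-squares estimator is $\hat\beta^m=\beta^m(\hat\theta)$. Its residuals are $\hat e_i^m$, its leverage values are $h_{ii}^m$, and its jackknife residuals are $\tilde e_i^m=\hat e_i^m/(1-h_{ii}^m)$.

Let $\mathcal H$ be the unit simplex in $\mathbb R^M$. The JMA estimator is

$$\hat\beta=\sum_m\hat w^m\hat\beta^m,\qquad \hat w\in\operatorname*{argmin}_{w\in\mathcal H}\mathrm{CV}_n(w),\qquad \mathrm{CV}_n(w)=\frac1n\sum_{i=1}^n\Big(\sum_mw^m\tilde e_i^m\Big)^2.\tag{1}$$

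Any measurable choice of minimizer is allowed. If a required inverse does not exist, the estimator may be defined arbitrarily.

The target of $\hat\beta$ is the average of the projection coefficients with the smallest mean squared prediction error. This is $\beta^*=b(\theta)$, where

$$b(\theta)=\operatorname{argmin}\big\{\beta'Q\beta-2g'\beta:\ \beta\in\operatorname{conv}\{\beta^1(\theta),\dots,\beta^M(\theta)\}\big\}.\tag{2}$$

The vector $b(\theta)$ is unique even when the optimal weights are not. We call $b$ the *averaging map*.

## 3. Model lists

A model is *maximal* if no other model in the list contains it. The *core* is the set of regressors common to all maximal models. Typically it holds the intercept and any compulsory controls.

Let $\mathcal A_{jk}$ be the class of models which contain regressor $j$ and omit regressor $k$. Call the pair $(j,k)$ *opposed* if some maximal model does the reverse, containing $k$ and omitting $j$. A class of sets is an *interval* if it has the form $\{S:S^-\subseteq S\subseteq S^+\}$. We distinguish three types of list.

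**Type I.** Each regressor outside the core belongs to all maximal models but one, and to no other model.

**Type II.** There are at least three maximal models, and each regressor outside the core belongs to exactly one model.

**Type III.** For some opposed pair $(j,k)$, the class $\mathcal A_{jk}$ is nonempty and is not an interval.

**Proposition 1.** *The three types are mutually exclusive. If no model is obtained from another by adding a single regressor, then the list is of one of the three types.*

The hypothesis holds whenever no model is nested in another. It also holds whenever regressors enter in groups of two or more.

The theorems below use only the type, and many lists have a type without satisfying the hypothesis. Any list with a model containing all regressors is of Type I, so nested lists are. So is any pair of models, and any list whose models each delete a different one of several disjoint blocks. Type II consists of lists whose maximal models each add a different block to a common core. This includes combinations of univariate predictive regressions (Rapach et al., 2010). The lists of all subsets of exactly $k$, or at most $k$, of $q$ regressors are of Type III when $2\le k\le q-2$, since the relevant classes have no largest member. The former are the complete subset regressions of Elliott et al. (2013).

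An example of a list with no type is $\{1\},\{1,2\},\{3\}$.

## 4. Smoothness

Define

$$\alpha=\begin{cases}1&\text{for lists of Type I,}\\ 2/3&\text{for lists of Type II,}\\ 1/2&\text{for all other lists.}\end{cases}$$

For a list of Type II, call the non-core regressors of a maximal model its *block*. We will use the following condition on $Q$.

**(A.3)** After the core is partialled out, some block has a nonzero cross-moment matrix with each of two other blocks.

**Theorem 1.**

*(a) For every list and every $B$ there is a constant $C$ such that*

$$\|b(\theta)-b(\bar\theta)\|\le C\|\theta-\bar\theta\|^\alpha\qquad\text{for all }\theta,\bar\theta\in\Theta(B).\tag{3}$$

*(b) For every list and every fixed $\theta\in\Theta(B)$, (3) holds with exponent one and a constant depending on $\theta$.*

*(c) For lists of Types I, II and III the exponent $\alpha$ is exact. There is a matrix $Q$, a constant $c>0$ and a bounded set which, for each sufficiently small $\varepsilon>0$, contains vectors $g,\bar g$ with*

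$$\|g-\bar g\|\le\varepsilon,\qquad\|b(Q,g)-b(Q,\bar g)\|\ge c\,\varepsilon^\alpha.\tag{4}$$

*One may take any positive definite $Q$ for Type I, any positive definite $Q$ satisfying (A.3) for Type II, and any $Q$ in a certain nonempty open set for Type III.*

Theorem 1 is the central result of the paper. Condition (A.3) fails only on a set of measure zero, so the exponent $2/3$ is the rule for Type II lists.

The exponents have a geometric explanation. The fitted models are the vertices of a polytope, and the averaging map projects the response onto it. Suppose two vertices are a distance $\delta$ apart. A perturbation of size $\varepsilon$ can tilt the edge between them by an angle of order $\varepsilon/\delta$. The projection then moves by this angle times the length of the residual, until it runs out of room.

In Type III the residual can be of order one and the room of order $\delta$. The displacement is $\min(\delta,\varepsilon/\delta)$, which reaches $\varepsilon^{1/2}$. In Type II two fits can be close only if both are close to the core fit, and such models receive weight of order $\delta$. The displacement is then $\min(\delta^2,\varepsilon/\delta)$, which reaches $\varepsilon^{2/3}$. In Type I two maximal models have close fits only if both are close to the regression on all variables. The relevant residual is then of order $\delta$, and the displacement is of order $\varepsilon$.

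## 5. Rates of convergence

We write $X_n=O_p(a_n)$ *uniformly* if
$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{\mathbb P\in\mathcal P(B)}\mathbb P(\|X_n\|>La_n)=0.$$

**Theorem 2.** *For every list and every $B$,*

$$\hat\beta=b(\hat\theta)+O_p(n^{-1/2})\qquad\text{and}\qquad\hat\beta=\beta^*+O_p(n^{-\alpha/2})$$

*uniformly. At each fixed $\mathbb P\in\mathcal P(B)$, $\hat\beta=\beta^*+O_p(n^{-1/2})$.*

**Theorem 3.** *Suppose that the list is of Type I, II or III and that $B$ is sufficiently large. Let $L>0$, and take suprema over $\mathbb P\in\mathcal P(B)$.*

*(a) With the infimum taken over all estimators $T_n$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathbb P}\ \mathbb P\big(n^{\alpha/2}\|T_n-\beta^*\|\ge L\big)>0.$$

*(b) The JMA estimator satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathbb P}\ \inf_{v\in\mathbb R^p}\ \mathbb P\big(n^{\alpha/2}\|\hat\beta-v\|\ge L\big)>0.$$

*(c) If confidence sets $\mathcal C_n$ cover $\beta^*$ with probability at least $c_0>1/2$ throughout $\mathcal P(B)$, then for some $c>0$,*
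$$\liminf_{n\to\infty}\ \sup_{\mathbb P}\ \mathbb P\big(\operatorname{diam}\mathcal C_n\ge cn^{-\alpha/2}\big)>0.$$

Theorem 2 and part (a) show that JMA attains the minimax rate for each type. Part (b) does not refer to any target. It says that the sampling distribution of JMA can itself have spread of order $n^{-\alpha/2}$, although each estimator being averaged has spread $O(n^{-1/2})$. The order in part (c) is attained by the image under $b$ of $\{\theta\in\Theta(B):\|\theta-\hat\theta\|\le Ln^{-1/2}\}$ with $L$ large, by (3) and Chebyshev's inequality.

The lower bounds use homoskedastic normal errors. Beyond fourth moments, they restrict the distribution of $x_i$ only through $Q$. Since (4) is unaffected by rescaling a regressor, one regressor may be an intercept.

The slow rates are compatible with the optimality theorem of Hansen and Racine (2012), because the competing averages have nearly equal prediction error. They matter when the coefficients, or the prediction at a given $x$, are reported and interpreted. Adding the model with all regressors turns any list into Type I, but it also changes the target to $Q^{-1}g$.

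The proof of Theorem 2 uses only that $\mathrm{CV}_n$ differs from the mean squared residual by $O_p(n^{-1})$. Theorems 2 and 3 therefore also apply to Mallows averaging (Hansen, 2007) with a variance estimate that is uniformly $O_p(1)$.

## 6. Grid weights

The theory of Hansen and Racine restricts each weight to $\{0,1/N,\dots,1\}$, while their empirical work uses the full simplex. Let $\hat\beta_N$ be the estimator (1) under this restriction. The case $N=1$ is jackknife model selection.

**Theorem 4.** *Suppose that no model contains all the others. Fix $N\ge1$ and let $B$ be sufficiently large. Then*

$$\liminf_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P(B)}\ \inf_{v\in\mathbb R^p}\ \mathbb P\Big(\|\hat\beta_N-v\|\ge\frac1{4N}\Big)\ge\frac12 .$$

This makes precise the claim that averaging is smoother than selection. For these lists, selection is not uniformly consistent for any target, whereas JMA converges uniformly at least at the rate $n^{-1/4}$. The gain comes from the continuous weights. In this respect a fixed grid behaves like selection, however fine it is.

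## 7. Three simple regressions

The smallest list of Type II is $\{1\},\{2\},\{3\}$. Here we can give the limit distribution along a least favorable sequence. Let $(x_i,e_i)$ have a fixed distribution with finite fourth moments and $\mathbb E(e_i\mid x_i)=0$. Let $y_i=x_i'Q^{-1}g_n+e_i$, where

$$Q=\begin{pmatrix}1&0&-\rho\\0&1&-\rho\\-\rho&-\rho&1\end{pmatrix},\qquad g_n=\begin{pmatrix}\lambda n^{-1/6}\\ \lambda n^{-1/6}\\1\end{pmatrix},\qquad 0<\rho<2^{-1/2},\quad\lambda>0.$$

Let $y_i^0$ be the response when $\lambda=0$, and set $V=\mathbb E[(x_{1i}-x_{2i})^2(y_i^0)^2]$.

**Theorem 5.** *In this example $n^{1/3}\beta_1^*$ and $n^{1/3}\beta_2^*$ tend to $\rho\lambda^2/2$, and*

$$n^{1/3}(\hat\beta_1,\hat\beta_2)\to_d\frac{\rho\lambda^2}{2}\,(1+W,\ 1-W),$$

*where $W=\max\{-1,\min\{1,\zeta/\lambda^3\}\}$ and $\zeta\sim N(0,V)$.*

When $V>0$ the limit is a normal distribution censored at both ends. Each simple regression slope is estimated with vanishing relative error. Yet in the limit each of the first two JMA coefficients is zero with positive probability, and twice its target with the same probability.

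## 8. Conclusion

For a fixed list of regressions, the smoothness of jackknife model averaging depends on the pattern of overlap among the models. For lists of Types I, II and III the averaging map has Hölder exponent $1$, $2/3$ and $1/2$. Under (A.1) and (A.2), JMA attains the corresponding minimax rates $n^{-1/2}$, $n^{-1/3}$ and $n^{-1/4}$.

Several questions are left open. What are the exponents of the lists with no type, and do any new values occur among them? For a list of Type III, which designs give the exponent $1/2$? How do the rates change when the number of regressors grows with the sample size?

## Appendix. Mathematical proofs

The letters $c$ and $C$ denote positive constants which may change from line to line.

**Proof of Proposition 1.** With three or more maximal models there is a regressor outside the core. It lies in at least two models under Type I and in exactly one under Type II, so these types are exclusive.

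If $(j,k)$ is opposed, then $j$ is outside the core. Under Type II only one model contains $j$. Under Type I only maximal models contain $j$, and at most one of them omits $k$. In both cases

$$\#\mathcal A_{jk}\le1\quad\text{for every opposed pair},\tag{5}$$

which rules out Type III.

Now suppose that the hypothesis holds and that the list is not of Type III. An interval with two or more members contains two sets which differ by adding one regressor, so (5) holds. Let $s$ be the number of maximal models. If $s=1$ the list is of Type I, so let $s\ge2$.

Take $j$ outside the core, let $\mathcal N(j)$ be the class of models containing $j$, and let $U$ be any maximal model omitting $j$. Suppose that $j\in S\subsetneq T$ for two models $S$ and $T$. For $k\in U\setminus T$ the pair $(j,k)$ is opposed and $S,T\in\mathcal A_{jk}$, contrary to (5). Hence $\mathcal N(j)$ consists of maximal models.

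Next take $T\in\mathcal N(j)$ and $k\in U\setminus T$. Both $(j,k)$ and $(k,j)$ are opposed. By (5), $\mathcal N(k)$ is obtained from $\mathcal N(j)$ by exchanging $T$ for $U$. Repeating such exchanges shows that every class of $d=\#\mathcal N(j)$ maximal models equals $\mathcal N(k)$ for some $k$.

If $2\le d\le s-2$, there are two such classes each having two members outside the other, contrary to (5). Thus $d\in\{1,s-1\}$. If $s\ge3$ and both values occur, a one-member class and its complement contradict (5). So either $d=s-1$ for all $j$ outside the core, which is Type I, or $s\ge3$ and $d=1$ for all such $j$, which is Type II. $\square$

**Geometric notation.** Let $Z$ be a square matrix with columns $z_1,\dots,z_p$ and $Z'Z=Q$, and put $\mu=(Z')^{-1}g$. Let $P_m$ be the orthogonal projection onto $\operatorname{span}\{z_l:l\in S_m\}$. Model $m$ has fit $f_m=P_m\mu=Z\beta^m$ and residual $r_m=\mu-f_m$. By (2), $Zb(\theta)$ is the point of $\operatorname{conv}\{f_m\}$ nearest to $\mu$.

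For $w\in\mathcal H$, write $F=\sum w^mf_m$ and $r=\mu-F$. Then $w$ is optimal if and only if

$$r'(f_m-F)\le0,\quad\text{equivalently}\quad r'r_m\ge\|r\|^2,\qquad\text{for all }m.\tag{6}$$

In that case equality holds whenever $w^m>0$. Since $\mu'f_m=\|f_m\|^2$, every $w\in\mathcal H$ satisfies

$$r'F=\sum_mw^m\|f_m-F\|^2\ge0.\tag{7}$$

This is a form of the ambiguity decomposition of Krogh and Vedelsby (1995).

**Proof of Theorem 1(a) and (b).** Take $Z=Q^{1/2}$. Then $Z^{-1}$, $\mu$ and the projections are smooth functions of $\theta$, and hence Lipschitz on $\Theta(B)$. Bars denote quantities at $\bar\theta$.

Let $w$ and $\bar w$ be optimal weights, and put
$$\varepsilon=\|\theta-\bar\theta\|,\qquad\Delta=\|r-\bar r\|,\qquad v=\bar w-w,\qquad d_m=r_m-\bar r_m.$$
Then $\|d_m\|\le C\varepsilon$. Since $b(\theta)=Z^{-1}(\mu-r)$ and $\varepsilon$ is bounded, it suffices to bound $\Delta$.

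Averaging (6) at $\theta$ with weights $\bar w$, and at $\bar\theta$ with weights $w$, gives

$$r'\Big(\bar r-r+\sum\bar w^md_m\Big)\ge0,\qquad\bar r'\Big(r-\bar r-\sum w^md_m\Big)\ge0.$$

Adding these yields $\Delta^2\le r'\sum v^md_m+(r-\bar r)'\sum w^md_m$. Therefore

$$\Delta^2\le C\big(\varepsilon\|r\|\,\|v\|_1+\varepsilon^2\big).\tag{8}$$

Also $\sum v^mr_m=-\sum v^mf_m=\bar r-r+\sum\bar w^md_m$, so

$$\Big\|\sum v^mr_m\Big\|=\Big\|\sum v^mf_m\Big\|\le\Delta+C\varepsilon.\tag{9}$$

*Arbitrary lists.* Since $\|r\|\le C$ and $\|v\|_1\le2$, (8) gives $\Delta\le C\varepsilon^{1/2}$.

*Fixed $\theta$.* The optimal weights at $\theta$ form the polyhedron $\{w\in\mathcal H:\sum w^mr_m=r\}$. By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most a constant times the amount by which the point violates the defining constraints. So $w$ can be chosen with
$$\|v\|_1\le C_\theta\Big\|\sum\bar w^mr_m-r\Big\|\le C_\theta(\Delta+C\varepsilon).$$
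Now (8) gives $\Delta\le C_\theta\varepsilon$, which is part (b).

*Reduction for Types I and II.* In these types every non-maximal model lies inside the core. Let $P_0$ project onto the span of the core columns. For maximal models write $\dot f_m=(P_m-P_0)\mu$, and put $\dot\mu=(I-P_0)\mu$.

Let $F=P_0\mu+\dot F$ be the best average of the maximal models alone. Its residual $r=\dot\mu-\dot F$ is orthogonal to the core columns, and (7) holds for the dotted vectors. For a non-maximal model we thus have $r'(f_m-F)=-r'\dot F\le0$. By (6), $F$ is optimal for the whole list. We may therefore assume that all models are maximal.

*Type I.* The vector $Z'r_m$ vanishes on $S_m$, and the complements of the $S_m$ are disjoint. Since $Z$ and $Z^{-1}$ are bounded,
$$\sum|v^m|\,\|r_m\|\le C\Big\|\sum v^mr_m\Big\|.$$
Moreover $\|r\|\le\|r_m\|$ for each $m$. By (9), $\|r\|\,\|v\|_1\le C(\Delta+\varepsilon)$, and (8) gives $\Delta\le C\varepsilon$.

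*Type II.* The vectors $\dot z_l=(I-P_0)z_l$, for $l$ outside the core, have as Gram matrix a Schur complement of $Q$. Its eigenvalues lie in $[1/B,B]$. The $\dot f_m$ are combinations of disjoint sets of these vectors, and $\sum v^m\dot f_m=\sum v^mf_m$. Hence (9) gives

$$|v^m|\,\|\dot f_m\|\le C(\Delta+\varepsilon)\quad\text{for all }m.\tag{10}$$

Put $s=\|\dot\mu\|$, so that $\|r\|\le s\le C$. We claim that

$$s\,w^m\le C\|\dot f_m\|\quad\text{for all }m.\tag{11}$$

We may assume $s>0$ and $w^m>0$. Each inner product $\dot z_l'\dot\mu$ equals $\dot z_l'\dot f_k$, where $k$ is the model containing $l$. Thus $s\le C\max_k\|\dot f_k\|$. Optimality gives $\|\dot\mu-\dot F\|^2\le s^2-\max_k\|\dot f_k\|^2$, so that
$$2s\|\dot F\|\ge2\dot\mu'\dot F\ge\max_k\|\dot f_k\|^2.$$
It follows that $\|\dot F\|\ge cs$.

If $\|\dot f_m\|>\|\dot F\|/2$, then (11) is immediate. Otherwise $\|\dot f_m-\dot F\|\ge cs/2$, and (7) with equality in (6) gives

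$$w^mc^2s^2/4\le r'\dot F=r'\dot f_m\le s\|\dot f_m\|.$$

This proves (11).

Applying (11) at $\bar\theta$ and using Lipschitz continuity gives $s\bar w^m\le C(\|\dot f_m\|+\varepsilon)$. Hence $s|v^m|\le C(\|\dot f_m\|+\varepsilon)$. Multiplying by $|v^m|\le1$ and using (10), we obtain $s|v^m|^2\le C(\Delta+\varepsilon)$. Therefore $\|r\|\,\|v\|_1\le C(\Delta+\varepsilon)^{1/2}$. By (8), either $\Delta\le\varepsilon$ or $\Delta^2\le C\varepsilon\Delta^{1/2}$. In both cases $\Delta\le C\varepsilon^{2/3}$. $\square$

**Proof of Theorem 1(c).** With $Q$ fixed, $\mu$ and $F$ are invertible linear images of $g$ and $b$. We work with the former.

*Type I.* We have $b(Q,tg)=t\,b(Q,g)$. If $g\ne0$, some model has a nonzero fit and improves on the zero vector, so $b(Q,g)\neq0$. Comparing $tg$ with $0$ gives (4).

*Type II.* For maximal $m$, let $V_m$ be the range of $P_m-P_0$. These subspaces are linearly independent. Restrict $\mu$ to their sum, so that all non-maximal models have fit zero. The linear map $\mu\mapsto(f_m)$ from the sum of the $V_m$ to their product is injective, and hence bijective. We may thus prescribe the fits freely.

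By (A.3), we can number the models so that $V_3$ is orthogonal to neither $V_1$ nor $V_2$. A vector space is not the union of two proper subspaces. So there are a unit vector $f_3\in V_3$ and vectors $u_m\in V_m$ with $u_m'f_3=-1$ for $m=1,2$. Set $f_m=\delta_mu_m$ for $m=1,2$, and set the remaining fits to zero. Here $\delta_m>0$ solves

$$\delta_m+\delta_m^2\|u_m\|^2=\phi_m,\qquad(\phi_1,\phi_2)=(\delta+K\delta^3,\ \delta).$$

Define $\bar\mu$ in the same way, with $\phi_1$ and $\phi_2$ interchanged. As $\delta_m$ is a 1-Lipschitz function of $\phi_m$, we have $\|\mu-\bar\mu\|\le CK\delta^3$. Take $\delta$ small and $K\delta\le1$, so that the $O(\cdot)$ terms below do not depend on $K$. In particular $\delta_m=\delta+O(\delta^2)$.

The projection of $\mu$ onto the line through $f_3$ and $f_1$ is $F=(1-t)f_3+tf_1$, where
$$t=\phi_1/\|f_1-f_3\|^2=\delta+O(\delta^2).$$
Its residual satisfies, for $m=1,2$,

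$$r'f_m=\phi_m-t\delta_m-tf_1'f_m=\phi_m-\delta^2+O(\delta^3).$$

Thus $r'(f_1-f_2)=K\delta^3+O(\delta^3)>0$ for a large fixed $K$. Also $r'f_1=r'f_3=r'F\ge0$ by (7). So (6) holds and $F$ is optimal.

By symmetry, $\bar F$ is an average of models 2 and 3. The $V_1$ component of $F-\bar F$ in the direct sum is $t\delta_1u_1$. Hence $\|F-\bar F\|\ge c\delta^2$. Taking $\delta$ to be a small multiple of $\varepsilon^{1/3}$ gives (4).

*Type III.* We index projections, fits and residuals by the sets themselves. Number the regressors so that $\mathcal A=\mathcal A_{12}$ is nonempty and not an interval, and a maximal model $U$ contains 2 but not 1.

Given $Z$, let $u$ satisfy $z_2'u=1$ and $z_l'u=0$ for $l\ne2$. Put $\mu_0=z_1+u$. At $\mu_0$, every model in $\mathcal A$ has fit $z_1$ and residual $u$.

*Step 1: the design.* We find $Z$ for which the following hold at $\mu_0$.

(i) $r_U\neq u$, and the point of least norm on the line through them is $r_0=t_0u+(1-t_0)r_U$ with $0<t_0<1$.

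(ii) $r_0'r_S>\|r_0\|^2$ for every model $S\notin\mathcal A\cup\{U\}$.

(iii) The vectors $q_S=P_Sr_0$, $S\in\mathcal A$, are distinct.

Let $\iota_l$ be the coordinate vectors and $\iota_D=\sum_{l\in D}\iota_l$. Let $R=U\setminus\{2\}$, and let $J$ be the set of regressors outside $U\cup\{1\}$. Take

$$z_1=\iota_1+\iota_R,\qquad z_2=\iota_2+3\iota_R+\tau\iota_J,\qquad z_l=\iota_l\quad(l\ge3).$$

Then $u=\iota_2$ and $\mu_0=\iota_1+\iota_2+\iota_R$.

At $\tau=0$ we have $r_U=\iota_1$ and $r_0=(\iota_1+\iota_2)/2$, so (i) holds. Property (ii) then requires the first two coordinates of $r_S$ to sum to more than one. Put $D=R\setminus S$ and $d=\#D$. Since $U$ is maximal, $d\ge1$ whenever $2\in S\ne U$. There are three cases.

- If $1,2\notin S$, then $r_S=\iota_1+\iota_2+\iota_D$ and the sum is 2.
- If $2\in S$ and $1\notin S$, then $r_S$ is the residual of $\iota_1+\iota_2+\iota_D$ on $\iota_2+3\iota_D$. The sum is $2-(1+3d)/(1+9d)>1$.
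- If $1,2\in S$, then $r_S$ is the residual of $\iota_1+\iota_2+\iota_D$ on $\iota_1+\iota_D$ and $\iota_2+3\iota_D$. It equals $3(\iota_1+3\iota_2-\iota_D/d)/(10+1/d)$, and the sum is at least $12/11$.

So (i) and (ii) hold at $\tau=0$, and by continuity for small $\tau>0$. For such $\tau$,
$$r_U=\iota_1+\iota_2-\frac{\iota_2+\tau\iota_J}{1+\tau^2\#J}.$$
Hence $r_0=c_1\iota_1+c_2\iota_2-c_3\iota_J$ with $c_1,c_3>0$. For $S\in\mathcal A$,

$$q_S=c_1\frac{\iota_1+\iota_D}{1+d}-c_3\iota_{J\cap S}.$$

This vector determines $S$, which proves (iii).

Properties (i)–(iii) persist under small changes of $Z$. Every $\tilde Q$ near $Q$ has the factor $ZQ^{-1/2}\tilde Q^{1/2}$ near $Z$, so they hold for an open set of designs. From now on we use only (i)–(iii).

*Step 2: an edge.* The $q_S$ lie on the sphere with diameter $[0,r_0]$, so each is a vertex of their convex hull $\Pi$. We claim that some edge of $\Pi$ joins two models whose symmetric difference has at least two elements. We use two standard facts (Ziegler, 1995). A vertex which does not maximize a linear function has a neighbor with a larger value. Each vertex of a $k$-dimensional polytope has at least $k$ neighbors.

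Suppose that every edge adds or deletes a single regressor. If $S\subsetneq T$ in $\mathcal A$, then $q_S=P_Sq_T\ne q_T$, so
$$r_0'q_S=\|q_S\|^2<\|q_T\|^2=r_0'q_T.$$
The function $q\mapsto r_0'q$ is therefore nonconstant on every edge, and increases exactly when a regressor is added. It has a unique minimizing vertex $S^-$ and a unique maximizing vertex $S^+$. Following decreasing and increasing edge paths shows that every member of $\mathcal A$ lies between $S^-$ and $S^+$.

An increasing path from $S^-$ to $S^+$ has $k=\#(S^+\setminus S^-)$ steps. Its increments are nonzero, and they are mutually orthogonal because the projections are nested. So $\dim\Pi\ge k$, and each vertex has at least $k$ neighbors. But a set between $S^-$ and $S^+$ admits only $k$ single-regressor changes within that interval. All of them must belong to $\mathcal A$, so $\mathcal A$ is the whole interval. This contradiction proves the claim.

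Let $S$ and $T$ be the endpoints of such an edge. Put $A=P_S-P_T$ and $h=q_S-q_T\neq0$. The rank of $A$ is at least two. This is clear if the models are nested, and otherwise $A$ has both a positive and a negative eigenvalue. The vectors $a$ satisfying

$$a'q_S=a'q_T>a'q_{S'}\quad\text{for all }S'\in\mathcal A\setminus\{S,T\}\tag{12}$$

form a nonempty relatively open subset of the hyperplane $h^\perp$. We can therefore choose one with $Aa\ne0$.

*Step 3: the perturbation.* Put

$$\mu=\mu_0+\delta a+K\delta^2h,\qquad\bar\mu=\mu_0+\delta a-K\delta^2h,$$

with $\delta$ small and $K\delta\le1$. Let $F=tf_S+(1-t)f_U$ be the projection of $\mu$ onto the line through $f_S$ and $f_U$. By (i), $t=t_0+O(\delta)\in(0,1)$ and $r=r_0+O(\delta)$, with constants not depending on $K$.

We check (6). It holds with equality for $S$ and $U$. By (ii) and continuity it holds for models outside $\mathcal A\cup\{U\}$. For $S'\in\mathcal A$ we have $f_S-f_{S'}=(P_S-P_{S'})(\mu-\mu_0)$, and so

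$$r'(f_S-f_{S'})=(\delta a+K\delta^2h)'(q_S-q_{S'})+O(\delta^2).$$

For $S'=T$ this equals $K\delta^2\|h\|^2+O(\delta^2)$, which is positive for a large $K$, now fixed. For $S'\notin\{S,T\}$ it is positive for small $\delta$ by (12). Hence $F$ is optimal at $\mu$.

In the same way, the optimum at $\bar\mu$ is $\bar F=\bar t\bar f_T+(1-\bar t)\bar f_U$ with $\bar t=t_0+O(\delta)$. Now $\bar f_U=f_U+O(\delta^2)$ and $\bar f_T=f_S-\delta Aa+O(\delta^2)$. Writing $\ell$ for the value of $r_U-u$ at $\mu_0$, we obtain

$$F-\bar F=(t-\bar t)\ell+t_0\delta Aa+O(\delta^2).$$

We have $u'Aa=0$ because $P_Su=P_Tu=0$, while $u'\ell\ne0$ by (i). Thus $\ell$ and $Aa$ are linearly independent, and $\|F-\bar F\|\ge c\delta$. Since $\|\mu-\bar\mu\|=2K\|h\|\delta^2$, taking $\delta$ to be a small multiple of $\varepsilon^{1/2}$ gives (4). $\square$

**Proof of Theorem 2.** By (A.2) and Chebyshev's inequality, $\hat\theta-\theta=O_p(n^{-1/2})$ uniformly. By (A.2) and a union bound, $\max_i\|x_i\|^2\le n/(4B)$ with probability tending to one uniformly. We may therefore work on the event where this bound holds and $\hat\theta\in\Theta(2B)$. On that event,

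$$h_{ii}^m\le\frac{2B\|x_i\|^2}{n}\le\frac12,\qquad|\hat e_i^m|\le C(|y_i|+\|x_i\|),\qquad|\tilde e_i^m-\hat e_i^m|\le2h_{ii}^m|\hat e_i^m|.$$

Let $G_n(\beta)=n^{-1}\sum(y_i-x_i'\beta)^2$. It follows that

$$\sup_{w\in\mathcal H}\Big|\mathrm{CV}_n(w)-G_n\Big(\sum w^m\hat\beta^m\Big)\Big|\le\eta_n:=\frac C{n^2}\sum_i\|x_i\|^2\big(y_i^2+\|x_i\|^2\big),\tag{13}$$

and $\mathbb E\eta_n\le C/n$.

The vector $b(\hat\theta)$ minimizes the quadratic $G_n$ over a convex set containing $\hat\beta$. Hence

$$(2B)^{-1}\|\hat\beta-b(\hat\theta)\|^2\le G_n(\hat\beta)-G_n(b(\hat\theta))\le2\eta_n.$$

This proves the first assertion. The other two follow from Theorem 1(a) and (b), applied on $\Theta(2B)$. $\square$

**Proof of Theorem 3.** Take $Q$, $g$ and $\bar g$ from (4) with $\varepsilon=Kn^{-1/2}$. Give $x_i$ a fixed distribution with second moment $Q$ and finite fourth moments. Under $\mathbb P$ let $y_i\mid x_i\sim N(x_i'Q^{-1}g,1)$, and define $\bar{\mathbb P}$ with $\bar g$ in place of $g$. For large $n$ both lie in $\mathcal P(B)$, for a $B$ not depending on $K$. Their targets satisfy
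$$\|\beta^*-\bar\beta^*\|\ge cK^\alpha n^{-\alpha/2}.$$

The Kullback–Leibler divergence between the laws of the two samples is
$$\frac n2(g-\bar g)'Q^{-1}(g-\bar g)\le\kappa:=BK^2/2.$$
For any event $E$, the data processing inequality gives $\kappa\ge\bar{\mathbb P}(E)\log(1/\mathbb P(E))-\log2$. Therefore

$$\bar{\mathbb P}(E)\ge1/2\quad\Longrightarrow\quad\mathbb P(E)\ge e^{-2\kappa}/4.\tag{14}$$

In what follows, distances are measured in units of $n^{-\alpha/2}$.

For (a), choose $K$ so that the targets are at least $2L$ apart. Let $E$ be the event that $T_n$ is at distance less than $L$ from $\bar\beta^*$. If $\bar{\mathbb P}(E)<1/2$, then the error under $\bar{\mathbb P}$ is at least $L$ with probability above $1/2$. Otherwise (14) applies, and on $E$ the error under $\mathbb P$ is at least $L$.

For (b), Theorem 2 provides $L_0$ such that $\hat\beta$ is within $L_0$ of its target with probability at least $1/2$, throughout $\mathcal P(B)$ and for all large $n$. Choose $K$ so that the targets are at least $2(L+L_0)$ apart. By (14), under $\mathbb P$ the estimator falls in each of the two balls of radius $L_0$ around the targets with probability at least $e^{-2\kappa}/4$. Any $v$ is at distance at least $L$ from one of these balls.

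For (c), Pinsker's inequality shows that $\mathcal C_n$ contains both targets with $\mathbb P$-probability at least $2c_0-1-(\kappa/2)^{1/2}$. This is positive for small $K$. $\square$

**Proof of Theorem 4.** Let $J$ be a minimal set of regressors contained in no model. It exists by hypothesis and has at least two elements, say 1 and 2. Let $x_i\sim N(0,I)$ and $y_i\mid x_i\sim N(x_i'g,1)$, where $g_j\in[1,2N]$ for $j\in J$ and $g_j=0$ otherwise.

Let $\pi_j(w)$ be the total weight on models containing $j$. By (13) and the convergence of the sample moments, uniformly in $w$ and $g$,

$$\mathrm{CV}_n(w)=1+\sum_{j\in J}g_j^2(1-\pi_j(w))^2+o_p(1).$$

First let $g_1=1$ and $g_j=2N$ on $J\setminus\{1\}$. By minimality, some model contains $J\setminus\{1\}$, and it makes the sum equal to one. Any grid vector with $\pi_j<1$ for some $j\in J\setminus\{1\}$ makes the sum at least four. So with probability tending to one, $\pi_j(\hat w)=1$ on $J\setminus\{1\}$, which forces $\pi_1(\hat w)=0$. If the roles of 1 and 2 are interchanged, then $\pi_1(\hat w)=1$ with probability tending to one.

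For fixed $n$, the probability of any event is continuous in $g$. So for large $n$, some $g$ on the segment between these two vectors has $\mathbb P(\pi_1(\hat w)=0)=1/2$. The first coordinate of $\hat\beta_N$ is zero on this event, and in general it equals $\pi_1(\hat w)g_1+o_p(1)$. It therefore exceeds $1/(2N)$ with probability tending to $1/2$. The result follows. $\square$

**Proof of Theorem 5.** By Theorem 2 it suffices to study $b(\hat\theta)$, so we use the geometric notation at $\hat\theta$. Put $\delta=\lambda n^{-1/6}$, so that $\hat\theta-\theta=O_p(\delta^3)$. The simple regression slopes satisfy $\hat\gamma_m=\delta+O_p(\delta^3)$ for $m=1,2$, and $\hat\gamma_3=1+O_p(\delta^3)$. By the central limit theorem,

$$n^{1/2}(\hat\gamma_1-\hat\gamma_2)=n^{-1/2}\sum_i(x_{1i}-x_{2i})y_i^0+o_p(1)\to_d\zeta.$$

For $m=1,2$, define

$$\phi_m=\|f_m\|^2-f_3'f_m=\hat\gamma_m^2\hat Q_{mm}-\hat\gamma_m\hat\gamma_3\hat Q_{m3}=\rho\hat\gamma_m+\delta^2+O_p(\delta^4).$$

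Write $w^1=t(1+\omega)/2$ and $w^2=t(1-\omega)/2$, with $t\in[0,1]$ and $\omega\in[-1,1]$. Let $\ell=(f_1+f_2)/2-f_3$. Then

$$\|\mu-F\|^2-\|\mu-f_3\|^2=-t(\phi_1+\phi_2)-t\omega(\phi_1-\phi_2)+t^2\Big\|\ell+\frac\omega2(f_1-f_2)\Big\|^2.$$

For given $\omega$, the minimizing $t$ is $\rho\delta(1+o_p(1))$, uniformly in $\omega$. For given $t>0$, the minimizing $\omega$ is the truncation to $[-1,1]$ of

$$\frac{\phi_1-\phi_2-t\,\ell'(f_1-f_2)}{t\|f_1-f_2\|^2/2}.$$

Here $\|f_1-f_2\|^2=2\delta^2(1+o_p(1))$ and
$$\ell'(f_1-f_2)=\tfrac12\big(\|f_1\|^2-\|f_2\|^2\big)-f_3'(f_1-f_2)=O_p(\delta^3).$$
At the joint minimizer the ratio is therefore $(\hat\gamma_1-\hat\gamma_2)/\delta^3+o_p(1)$, and $\omega\to_dW$.

The first two coordinates of $b(\hat\theta)$ are $w^m\hat\gamma_m=\rho\delta^2(1\pm\omega)/2+o_p(\delta^2)$, which gives the limit distribution. The same calculation at $\theta$ has $\omega=0$ and gives the limits of the targets. $\square$
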